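# Semi-Random Hardness of Winner Determination under Top-K Concentration: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia and Zheng proved that, unless NP = ZPP, the Dodgson score has no errorless polynomial-time algorithm with failure probability at most $1/m$, for $m$ alternatives, under any neutral, efficiently samplable preference model with top-$K$ concentration. We give a short, self-contained proof of this theorem. Three kinds of ranking prefixes encode the vertex cover number of a graph, and sampled rankings are renamed so that they always begin with these prefixes.

The same prefixes give the corresponding theorem for the Young score, and the same renaming handles the Chamberlin–Courant and Monroe rules. We also give short proofs of Xia and Zheng's results on the Kemeny and Dodgson scores in models close to Impartial Culture.

## 1 Introduction

The Dodgson, Young and Kemeny rules are NP-hard to evaluate in the worst case [1, 13]. Semi-random analysis asks whether this hardness survives noise. An adversary picks a distribution for each voter from a fixed family, and the votes are then drawn independently.

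The main theorem of Xia and Zheng [16, Theorem 1] says that the Dodgson score stays hard, unless NP = ZPP, when the family is neutral, efficiently samplable, and contains a distribution that rarely disturbs the first $m^{1/d}$ positions, for a constant $d$. Their proof has three parts:

1. It reduces from exact cover, balancing the pairwise contests with equalizing and incremental rankings and then counting the average number of exchanges per vote gained.
2. It shows that appending alternatives preserves the score.
3. It tests whether a sample reproduces the constructed profile, obtains a coRP algorithm, and deduces NP = ZPP.

This leads to the following question.

*How much of this construction does the theorem need?*

**Our contributions.** We prove the theorem under the same hypotheses (Theorem 1), using two short steps and no outside result except the NP-completeness of Vertex Cover.

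The first step starts from a graph. Every edge has two endpoints, so the contests need no equalizing, and the Dodgson score is the vertex cover number up to scaling and rounding. Each ranking is specified only down to the distinguished alternative, so no lemma on appended alternatives is needed.

The second step draws the rankings first and names the alternatives afterwards. Every sample then encodes the graph correctly. No sample is tested or rejected, and we obtain a zero-error algorithm directly.

Under the same assumption, this argument also gives hardness for the Young rule (Theorem 2) and for two multi-winner rules (Theorem 3). Section 4, which is independent of Section 3, reproves the remaining theorems of [16].

### 1.1 Related Work and Discussion

**Semi-random analysis.** The preference model is due to Xia [14], and Xia and Zheng first used it to study Kemeny and Slater rankings [15]. The theorems below are those of [16], apart from better constants in Theorem 5. From [16] we keep the idea of enlarging the set of alternatives polynomially and using neutrality to move the concentrated positions. For Kemeny we keep the reduction from feedback arc sets in Eulerian digraphs [15, 16], and replace its fractional profiles and cancelling gadgets by one random permutation.

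**Worst-case reductions.** Our prefixes adapt the profile that Rothe, Spakowski and Vogel [13] built for the Young rule, and the Young score formula in Theorem 2 is theirs. We lengthen their rankings with blocks of dummy alternatives, a standard way to make Dodgson exchanges expensive [1, 2, 3]. Elkind, Faliszewski and Slinko [4] use a similar encoding of Vertex Cover for the voter replacement score. Exact cover was used for multi-winner rules in [12]. The recent proofs that the Kemeny rule is hard with three voters [8, 11] concern the worst case and are not needed here.

## 2 Model and Preliminaries

**Voting.** A profile $P$ consists of $n$ rankings of $\mathcal A_m=\{a_1,\dots,a_m\}$. We write $\mathrm{Top}_K(R)$ for the list of the first $K$ alternatives of a ranking $R$. A *Condorcet winner* is an alternative that is ranked above each other alternative by a strict majority.

- The *Dodgson score* of $c$ is the least number of exchanges of adjacent alternatives that make $c$ a Condorcet winner. DodgsonScore asks whether it is at most a given $t$.
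- The *Young score* of $c$ is the largest size of a subprofile in which $c$ is a Condorcet winner. YoungScore asks whether it is at least $t$.
- Let $\mathrm{KT}(P,R)$ be the total number of pairwise disagreements between $R$ and the rankings in $P$. KemenyScore asks whether $\min_R \mathrm{KT}(P,R)\le t$.

**Semi-random complexity.** A *model* gives, for each $m\ge3$, a set $\Pi_m$ of distributions over rankings of $\mathcal A_m$. It is *neutral* if $\sigma(\pi)\in\Pi_m$ for every $\pi\in\Pi_m$ and every permutation $\sigma$ of the alternatives. It is *P-samplable* if its distributions can be sampled in polynomial time. As the reductions in [16] also require, this is understood uniformly: one algorithm, given $m$, samples the distribution named in Assumption 1 or 2 in time polynomial in $m$.

A *semi-random profile* has independent rankings drawn from arbitrary $\pi_1,\dots,\pi_n\in\Pi_m$.

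**Definition 1.** An algorithm solves the *semi-random version* of a decision problem if it returns YES, NO or Failure, is never wrong when it returns YES or NO, and returns Failure with probability at most $1/m$ on every semi-random profile.

ZPP is the class of problems with a randomized polynomial-time algorithm that is never wrong and returns Failure with probability at most $1/2$. Since ZPP $\subseteq$ NP, such an algorithm for an NP-complete problem gives NP = ZPP.

## 3 Hardness of the Dodgson and Young Scores

**Assumption 1 (Top-$K$ concentration [16]).** The model is neutral and P-samplable, and there is a constant $d>1$ with the following property. For all sufficiently large $m$ and $K=\lceil m^{1/d}\rceil$, some $\pi\in\Pi_m$ and some list $R'$ of $K$ alternatives satisfy
$$\Pr_{R\sim\pi}\big[\mathrm{Top}_K(R)=R'\big]\ge 1-\frac1K .$$

For example, $\pi$ may fix the first $K$ positions and shuffle the rest uniformly.

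**Theorem 1 (Dodgson).** *Under Assumption 1, semi-random DodgsonScore has no polynomial-time algorithm unless* NP = ZPP.

*Proof.* **Overview.** Let Alg be such an algorithm. We use it to decide in ZPP whether a graph $G=(V,E)$ has a vertex cover of size at most $k$, which is NP-complete [7]. Let $N=|V|$, let $\tau$ be the minimum size of a vertex cover, and assume $E\neq\emptyset$ and $k\le N$. Step 1 encodes $\tau$ in prefixes of rankings. Step 2 samples a profile with these prefixes.

**Step 1. Encode the graph.** Take as alternatives the edges of $G$, an alternative $c$, and two disjoint blocks $X$ and $Y$ of new alternatives, with $|X|=N^2$ and $|Y|=N^3$. Let $E(v)$ be the set of edges at $v$. Give $n=2N+1$ voters the following prefixes, listing each set in any fixed order.

| Voters | Number | Prefix |
|---|---|---|
| vertex voters | one for each $v\in V$ | $E(v)\succ X\succ c$ |
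| fillers | $N-1$ | $E\succ Y\succ c$ |
| supporters | $2$ | $c$ |

**Lemma 1.** *If the rankings of a profile begin with these prefixes, then, whatever other alternatives there are, the Dodgson score $D$ of $c$ satisfies*
$$\tau N^2\le D<(\tau+1)N^2 .$$

*Proof.* Each edge is above $c$ in exactly $N+1$ of the $2N+1$ rankings, and every other alternative is above $c$ in at most $N$. So $c$ loses to each edge by one vote and beats everything else.

For the upper bound, move $c$ to the top for the vertex voters of a minimum cover. Then $c$ gains a vote against every edge and becomes a Condorcet winner. This takes at most $\tau(N^2+N-1)<(\tau+1)N^2$ exchanges.

For the lower bound, take any sequence of exchanges that makes $c$ a Condorcet winner. For each edge $e$, there is a ranking in which $c$ overtakes $e$. The two must first become adjacent, and an exchange changes their distance by at most one. If this happens for a filler, it costs at least $N^3\ge\tau N^2$ exchanges. Otherwise every edge has an endpoint whose ranking undergoes at least $N^2$ exchanges. These endpoints form a vertex cover, so there are at least $\tau$ of them. ∎

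Thus $\tau\le k$ if and only if $D\le (k+1)N^2-1$.

**Step 2. Draw, then rename.** Call the prefixes $T_1,\dots,T_n$, and identify the alternatives in them with $a_1,\dots,a_\ell$. Put $m=(4n\ell)^{\lceil d\rceil}$, increased by a constant if necessary so that Assumption 1 applies. Then $m\ge K\ge 4n\ell$.

For a list $L$ of $K$ distinct alternatives, let $\sigma_{i,L}$ be the permutation of $\mathcal A_m$ that sends the first $|T_i|$ entries of $L$ to $T_i$, in order, and preserves the order of subscripts on the other alternatives.

> **Algorithm 1.**
> 1. Draw $R_1,\dots,R_n$ independently from $\pi$, and let $L_i=\mathrm{Top}_K(R_i)$.
> 2. Form the profile $P=(\sigma_{i,L_i}(R_i))_{i\le n}$.
> 3. Return $\mathrm{Alg}\big(P,\,c,\,(k+1)N^2-1\big)$.

The algorithm runs in polynomial time. The $i$-th ranking of $P$ always begins with $T_i$, so by Lemma 1 the algorithm is never wrong.

To bound the probability of Failure, compare $P$ with $P^*=(\sigma_{i,R'}(R_i))_{i\le n}$. The permutations $\sigma_{i,R'}$ do not depend on the draws, so $P^*$ is a semi-random profile by neutrality. Moreover, $P=P^*$ unless $L_i\ne R'$ for some $i$. Hence
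$$\Pr[\text{Failure}]\le \frac1m+\frac nK\le\frac12 .$$
So Vertex Cover is in ZPP. ∎

**Remark.** Xia and Zheng note that a vanishing success probability is enough. The same holds here. Suppose Alg answers with probability at least $m^{-\rho}$, for a constant $0<\rho<1/d$. Enlarge $m$ polynomially until $n/K\le m^{-\rho}/2$, and repeat Algorithm 1 a total of $O(m^\rho)$ times.

Step 2 used only that the prefixes determine the answer. For any other rule, it therefore suffices to supply Step 1.

**Theorem 2 (Young).** *Under Assumption 1, semi-random YoungScore has no polynomial-time algorithm unless* NP = ZPP.

*Proof.* Keep the same prefixes, and let $\beta=N-\tau$ be the size of a largest independent set. We show that the Young score of $c$ is $2\beta+1$. Step 2 then applies with threshold $2(N-k)+1$.

Take the voters of a largest independent set, $\beta-1$ fillers and both supporters. No alternative is above $c$ in more than $\beta$ of these $2\beta+1$ rankings, so $c$ wins.

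Conversely, suppose $c$ wins in a subprofile of size $r$ that contains the vertex voters $I\subseteq V$ and $f$ fillers. Then $r\le |I|+f+2$. Since $c$ beats the members of $X$ and every edge $e$,
$$|I|\le\frac{r-1}2,\qquad f+|e\cap I|\le\frac{r-1}2 .$$
Adding these gives $|e\cap I|\le r-1-|I|-f\le1$, so $I$ is independent. Substituting the second inequality into $r\le|I|+f+2$ gives
$$r\le 2|I|+3-2|e\cap I| \qquad\text{for every } e\in E.$$
Either $|I|\le\beta-1$, or $I$ is a largest independent set and so meets some edge. In both cases $r\le2\beta+1$. ∎

### 3.1 Multi-Winner Rules

Fix a strictly decreasing function $s:\{1,2,\dots\}\to\mathbb Z$. A voter assigned to the alternative in her $j$-th position has satisfaction $s(j)$. The *Chamberlin–Courant* problem asks for a committee of $k$ alternatives and an assignment of voters to its members with value at least $t$. The value is either the sum or the minimum of the satisfactions. The *Monroe* problem also requires each member to receive $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ voters.

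**Theorem 3 (Chamberlin–Courant and Monroe).** *Under Assumption 1, for every such $s$, none of these four problems has a polynomial-time algorithm for its semi-random version unless* NP = ZPP.

*Proof.* Exact Cover by 3-Sets is NP-complete even when each element lies in exactly three sets [5]. Take such an instance on $q$ elements, with $3\mid q$. Create a voter for each element $u$, with prefix
$$S\succ S'\succ S''\succ Z_u .$$
Here $S,S',S''$ are the sets containing $u$, and $Z_u$ is a block of $b=q(s(1)-s(3))$ alternatives that occur in no other prefix. Put $k=q/3$. Take $t=q\,s(3)$ for the sum and $t=s(3)$ for the minimum.

An exact cover gives a Monroe assignment of value at least $t$. Conversely, a voter assigned outside her prefix has satisfaction below $s(3)-b$. The minimum is then below $s(3)$, and the sum is below $(q-1)s(1)+s(3)-b<q\,s(3)$. So an assignment of value at least $t$ stays within the prefixes.

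Each set occurs in three prefixes and each dummy in one. Hence $q/3$ alternatives can serve all $q$ voters only if they form an exact cover. Now apply Step 2. ∎

## 4 Kemeny versus Dodgson

In *$\alpha$-Impartial Culture* ($\alpha$-IC), the adversary chooses a ranking for each voter. That ranking is replaced by a uniformly random one with probability $\alpha=\alpha_m$.

### 4.1 Hardness for Kemeny

For a distribution $\pi$, let $w(x,y)=\Pr_\pi[x\succ y]-\Pr_\pi[y\succ x]$.

**Assumption 2 ([15, 16]).** The model is neutral and P-samplable, and there is an integer $k\ge0$ such that, for all sufficiently large $m$, some $\pi\in\Pi_m$ has
$$\gamma:=w(a_1,a_2)+w(a_2,a_3)+w(a_3,a_1)\ge m^{-k}.$$

The version in [16] allows any three alternatives and a constant factor in the bound. Renaming and increasing $k$ bring it to this form.

**Theorem 4 ([16, Theorems 4 and 6]).** *Under Assumption 2, semi-random KemenyScore has no polynomial-time algorithm unless* NP = ZPP. *In particular, this holds under $\alpha$-IC if $\alpha_m\le1-m^{-d}$ for a constant $d\ge 0$ and all large $m$.*

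The second statement follows from the first, because the ranking $a_1\succ a_2\succ\cdots\succ a_m$ gives $\gamma=1-\alpha_m$. We prove the first in Section 4.3.

### 4.2 Easiness for Dodgson

The next proof uses the certificate of [6, 9], as does [16], but needs only one tail bound.

**Theorem 5.** *There is a polynomial-time algorithm for DodgsonScore that is never wrong and, under $\alpha$-IC with $m\ge3$ and $\alpha\ge1-1/m$, fails with probability at most $(m-1)e^{-n/(18m^2)}$.*

*Proof.* Let $\delta(b)\ge0$ be the number of votes that $c$ lacks for a strict majority over $b$. The Dodgson score is at least $\sum_{b\ne c}\delta(b)$.

Form $P^+$ by raising $c$ one place in every ranking where it is not first. If $c$ is a Condorcet winner of $P^+$, then each $b$ lies directly above $c$ in at least $\delta(b)$ rankings of $P$. Exchanging $b$ and $c$ in $\delta(b)$ of these, for each $b$, shows that the score equals $\sum_{b\ne c}\delta(b)$. Answer accordingly in this case, and return Failure otherwise.

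For a fixed $b$, each ranking of $P^+$ independently has $c\succ b$ with probability at least
$$\Big(1-\frac1m\Big)\Big(\frac12+\frac1m\Big)\ge\frac12+\frac1{6m}.$$
Hoeffding's inequality and a union bound over $b$ give the claim. ∎

The failure probability is below $1/m$ once $n\ge36m^2\ln m$.

### 4.3 Proof of Theorem 4

Let $G$ be a digraph with arc set $E$ in which every vertex has equal in-degree and out-degree. Let $f(R)$ count the arcs that point backwards in an ordering $R$ of the vertices. Deciding whether $\min_R f(R)\le t$ is NP-complete [10]. After subdividing every arc and adding isolated vertices, we may assume that $G$ has no opposite arcs and has vertex set $\mathcal A_m$ with $m$ large. We also assume $E\ne\emptyset$.

Set $g(x,y)=1$ and $g(y,x)=-1$ for each arc $x\to y$, and $g=0$ elsewhere. Define
$$h(x,y,z)=g(x,y)+g(y,z)+g(z,x).$$
Exchanging two arguments negates $h$. The degree condition gives $\sum_z h(x,y,z)=m\,g(x,y)$, and the terms with $z\in\{x,y\}$ are zero.

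Write $h(\sigma)=h(\sigma a_1,\sigma a_2,\sigma a_3)$. Draw a uniform permutation $\sigma$, and exchange the values $\sigma a_1$ and $\sigma a_2$ with probability $1/2-h(\sigma)/6$. The outcome is $\sigma$ with probability $(1+h(\sigma)/3)/m!$. With fair coins this takes expected polynomial time, which suffices for ZPP.

**Lemma 2.** *For this random $\sigma$ and an independent $R\sim\pi$, the ranking $\sigma(R)$ satisfies, for all $x\neq y$,*
$$\Pr[x\succ y]-\Pr[y\succ x]=\lambda\, g(x,y),\qquad \text{where } \lambda=\frac{2\gamma}{3(m-1)(m-2)} .$$

*Proof.* The left side equals
$$\frac1{m!}\sum_\sigma\Big(1+\frac{h(\sigma)}3\Big)\,w(\sigma^{-1}x,\sigma^{-1}y).$$
The term $1$ contributes zero by symmetry. If two of $\sigma a_1,\sigma a_2,\sigma a_3$ lie outside $\{x,y\}$, exchanging the first two such values negates $h(\sigma)$ and preserves the factor $w$. These permutations therefore cancel in pairs.

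The remaining permutations map $\{a_1,a_2,a_3\}$ onto $\{x,y,z\}$ for some $z$. Over the six such bijections, the products $h\cdot w$ sum to $2\gamma\,h(x,y,z)$, and each bijection extends in $(m-3)!$ ways. Summing over $z$ gives $\frac{(m-3)!}{3\,m!}\cdot2\gamma m\,g(x,y)=\lambda g(x,y)$. ∎

Suppose Alg solves semi-random KemenyScore in polynomial time.

> **Algorithm 2.**
> 1. Form $P$ from $n=50m^{2k+10}$ independent copies of $\sigma(R)$. Let $W(x,y)$ be the number of voters with $x\succ y$ minus the number with $y\succ x$. Let $\mu$ be the value of $W$ on one fixed arc of $G$.
> 2. Return Failure unless $|W(x,y)-\mu g(x,y)|<\mu/m^2$ for all $x\ne y$.
> 3. With $M=\frac12\big(n\binom m2-\mu|E|\big)$, return $\mathrm{Alg}\big(P,\lfloor M+\mu(t+\frac12)\rfloor\big)$.

For every ordering $R$, we have
$$\mathrm{KT}(P,R)=\frac12\sum_{x\succ_R y}\big(n-W(x,y)\big),\qquad \sum_{x\succ_R y}g(x,y)=|E|-2f(R).$$
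If line 2 is passed, then $\mu>0$ and $\mathrm{KT}(P,R)$ is within $\mu/4$ of $M+\mu f(R)$. So the algorithm is never wrong.

Put $\varepsilon=n\lambda/(3m^2)$, and note that $\lambda\ge\frac23m^{-k-2}$. By Lemma 2 and Chebyshev's inequality, each pair has $|W-n\lambda g|>\varepsilon$ with probability at most $n/\varepsilon^2<1/(2m^2)$. So with probability at least $3/4$, no pair does. In that case $\mu\ge n\lambda-\varepsilon>2m^2\varepsilon$ and $|W-\mu g|\le2\varepsilon<\mu/m^2$, so line 2 is passed.

Conditioned on the $n$ permutations, $P$ is semi-random by neutrality, so Alg fails with probability at most $1/m\le1/4$. The total failure probability is at most $1/2$, and NP = ZPP follows. ∎

## 5 Conclusion

Under top-$K$ concentration, a reduction whose answer is fixed by prefixes of the rankings becomes a zero-error semi-random reduction after renaming. For the Dodgson and Young scores, one table of three prefixes is enough. The argument needs all the prefixes to survive the noise together, so it leaves open what happens when each voter's top positions are disturbed with constant probability.

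## References

1. J. Bartholdi III, C. Tovey, M. Trick. Voting schemes for which it can be difficult to tell who won the election. *Social Choice and Welfare* 6, 1989.
2. N. Betzler, J. Guo, R. Niedermeier. Parameterized computational complexity of Dodgson and Young elections. *Information and Computation* 208, 2010.
3. I. Caragiannis, J. Covey, M. Feldman, C. Homan, C. Kaklamanis, N. Karanikolas, A. Procaccia, J. Rosenschein. On the approximability of Dodgson and Young elections. *Artificial Intelligence* 187–188, 2012.
4. E. Elkind, P. Faliszewski, A. Slinko. Rationalizations of Condorcet-consistent rules via distances of Hamming type. arXiv:1009.0300, 2010.
5. T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science* 38, 1985.
6. C. Homan, L. Hemaspaandra. Guarantees for the success frequency of an algorithm for finding Dodgson-election winners. *Journal of Heuristics* 15, 2009.
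7. R. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.
8. P. Madarasi. The complexity of Kemeny aggregation with three rankings. arXiv:2607.28588, 2026.
9. J. McCabe-Dansted, G. Pritchard, A. Slinko. Approximability of Dodgson's rule. *Social Choice and Welfare* 31, 2008.
10. K. Perrot, T. V. Pham. Feedback arc set problem and NP-hardness of minimum recurrent configuration problem of chip-firing game on directed graphs. *Annals of Combinatorics* 19, 2015.
11. D. Peters. Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540, 2026.
12. A. Procaccia, J. Rosenschein, A. Zohar. On the complexity of achieving proportional representation. *Social Choice and Welfare* 30, 2008.
13. J. Rothe, H. Spakowski, J. Vogel. Exact complexity of the winner problem for Young elections. *Theory of Computing Systems* 36, 2003.
14. L. Xia. The smoothed possibility of social choice. *NeurIPS*, 2020.
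15. L. Xia, W. Zheng. The smoothed complexity of computing Kemeny and Slater rankings. *AAAI*, 2021.
16. L. Xia, W. Zheng. Beyond the worst case: Semi-random complexity analysis of winner determination. arXiv:2210.08173, 2022.
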